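# A Short Proof of Generic Well-Posedness for a Class of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Zaslavski on equilibrium problems in a complete metric space where the distances from every point are dense in a fixed interval $(0,\Delta)$. The theorem concerns continuous functions of two variables which tend to zero uniformly at the diagonal and admit approximate equilibria. It states that a generic such function, in the uniform topology, defines a well-posed problem. Our proof uses one explicit perturbation and Cantor's intersection theorem. The same perturbation shows that the exceptional set is $\sigma$-porous, and it leads to a necessary and sufficient condition on the space for generic well-posedness in this class.

## 1. Introduction

Equilibrium problems include minimization problems and variational inequalities as special cases [1]. Their well-posedness is studied in [2, 3]. The purpose of this note is to simplify the proof of the main result of Zaslavski [3].

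Throughout, $(X,\rho)$ is a nonempty complete metric space, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. A function $f:X\times X\to\mathbb R$ defines the problem

$$\text{find } x\in X \text{ with } f(x,y)\ge 0\quad\forall y\in X. \tag{P}$$

Let $\mathcal A$ consist of the continuous functions $f:X\times X\to\mathbb R$ which vanish on the diagonal and satisfy two further conditions.

(P1) For every $\epsilon>0$, some $x\in X$ satisfies $f(x,y)\ge-\epsilon$ for all $y\in X$.

(P2) For every $\epsilon>0$, there is $R>0$ such that $\rho(x,y)\le R$ implies $|f(x,y)|\le\epsilon$.

Write $\|f-g\|=\sup_{X\times X}|f-g|\in[0,\infty]$, and give $\mathcal A$ the metric of uniform convergence $d(f,g)=\min\{1,\|f-g\|\}$. The conditions defining $\mathcal A$ pass to uniform limits, so $(\mathcal A,d)$ is complete. The hypothesis on $X$ is as follows.

(P3) There is $\Delta>0$ such that, whenever $x\in X$ and $0<r<R<\Delta$, some $y\in X$ satisfies $r\le\rho(x,y)\le R$.

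**Theorem 1.1** (Zaslavski [3]). *Assume (P3). Then $\mathcal A$ has a sequence of open dense subsets such that every $f$ in their intersection $\mathcal F$ satisfies the following:*

(i) *problem (P) has exactly one solution $x_f$;*

(ii) *given $\epsilon>0$, one can find $\delta>0$ and a neighborhood $V$ of $f$ in $\mathcal A$ such that $\rho(x,x_f)<\epsilon$ whenever $h\in V$, $x\in X$, and $\inf_{y\in X}h(x,y)>-\delta$.*

The only earlier argument known to us is that of [3], which has three stages. A partition of unity on $X\times X$, obtained from paracompactness, first makes an approximate solution $x_0$ exact. Two interpolations with a cutoff function then make the function equal to $-\rho(x,y)$ near the diagonal when $x$ is away from $x_0$. Finally, $\mathcal F$ is assembled from neighborhoods of the perturbed functions.

We keep Zaslavski's idea of excluding the competitors of $x_0$ by negative values near the diagonal. The simplification is to compose $f$ with a real function which collapses $[-\epsilon,\epsilon]$ to zero, known in statistics as soft thresholding [4]. This one operation makes $x_0$ an exact solution and also makes the function vanish on a whole strip around the diagonal. A penalty can then simply be subtracted. Thus formula (2.3) below replaces both lemmas of [3], and no covering, partition of unity, or interpolation is needed.

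The concluding category argument is standard in minimization. It combines the diameter criterion of Furi and Vignoli [5] with the scheme of Deville, Godefroy, and Zizler [6]. A recent version, with analogous open sets and a truncated distance as the penalty, appears in [7]. Generic principles are also known for sup-inf problems [8], but their perturbations need not preserve (P1) or the values on the diagonal. We use no result from these papers.

Sections 2 and 3 contain the entire proof of Theorem 1.1. Section 4 draws two further conclusions from the construction.

For $f\in\mathcal A$ and $\delta>0$, we use the notation

$$S(f,\delta)=\{x\in X: f(x,y)\ge-\delta\ \ \forall y\in X\}. \tag{1.1}$$

These sets are closed by continuity and nonempty by (P1). They shrink as $\delta$ decreases, and their intersection is the solution set of (P).

## 2. An explicit perturbation

**Lemma 2.1.** *Assume (P3), and let $f\in\mathcal A$, $\epsilon>0$, and $x_0\in S(f,\epsilon)$. Then some $g\in\mathcal A$ satisfies*

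$$\|g-f\|\le2\epsilon,\qquad S(g,\delta)\subset B(x_0,\delta)\quad\forall\delta\in(0,\epsilon). \tag{2.1}$$

*Proof.* The continuous function

$$T(t)=\operatorname{sgn}(t)\max\{|t|-\epsilon,0\},\quad t\in\mathbb R, \tag{2.2}$$

vanishes on $[-\epsilon,\epsilon]$, is nonnegative on $[-\epsilon,\infty)$, and satisfies $|T(t)-t|\le\epsilon$. By (P2), we can fix $R\in(0,\Delta)$ such that $T(f(x,y))=0$ whenever $\rho(x,y)\le R$. Put $r=R/2$ and

$$g(x,y)=T(f(x,y))-\min\Big\{\epsilon,\ \rho(x,x_0),\ \frac{\epsilon}{r}\,\rho(x,y)\Big\}. \tag{2.3}$$

Then $g$ is continuous and $\|g-f\|\le2\epsilon$. It satisfies (P1), because $g(x_0,y)=T(f(x_0,y))\ge0$ for all $y$. It vanishes on the diagonal and satisfies (P2), because $|g(x,y)|\le\epsilon\rho(x,y)/r$ when $\rho(x,y)\le R$. Hence $g\in\mathcal A$.

Let $0<\delta<\epsilon$ and $x\in S(g,\delta)$. Use (P3) to choose $y$ with $r\le\rho(x,y)\le R$. Then

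$$\delta\ge-g(x,y)=\min\{\epsilon,\rho(x,x_0)\}. \tag{2.4}$$

Since $\delta<\epsilon$, this gives $\rho(x,x_0)\le\delta$. □

## 3. Proof of Theorem 1.1

For $n=1,2,\dots$, let

$$\mathcal G_n=\{f\in\mathcal A:\operatorname{diam}S(f,\delta)<1/n\text{ for some }\delta>0\},\qquad \mathcal F=\bigcap_{n=1}^\infty\mathcal G_n. \tag{3.1}$$

The function $g$ of Lemma 2.1 lies in every $\mathcal G_n$. Since $f$ and $\epsilon$ in the lemma are arbitrary, each $\mathcal G_n$ is dense.

Given $f\in\mathcal G_n$, choose $\delta>0$ with $\operatorname{diam}S(f,2\delta)<1/n$, and let $V=\{h\in\mathcal A:\|h-f\|<\delta\}$. By (1.1),

$$S(h,\delta)\subset S(f,2\delta)\quad\forall h\in V. \tag{3.2}$$

Thus $V\subset\mathcal G_n$, and $\mathcal G_n$ is open.

Now let $f\in\mathcal F$. The nested nonempty closed sets $S(f,\delta)$ have diameters tending to zero as $\delta\to0$. By Cantor's intersection theorem, they have exactly one common point $x_f$. This is (i).

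Given $\epsilon>0$, take $n>1/\epsilon$, and choose $\delta$ and $V$ as above for this $n$. If $h\in V$ and $\inf_y h(x,y)>-\delta$, then $x\in S(f,2\delta)$ by (3.2). The point $x_f$ lies in the same set, so $\rho(x,x_f)<1/n<\epsilon$. This is (ii). □

## 4. Two further results

Call $E\subset\mathcal A$ *porous* if there is $\alpha\in(0,1)$ such that every closed ball in $(\mathcal A,d)$ of radius $t\in(0,1]$ contains a closed ball of radius $\alpha t$ disjoint from $E$. A countable union of porous sets is called *$\sigma$-porous*. The next statement is an analogue of a theorem of Deville and Revalski [9] on minimization problems.

**Proposition 4.1.** *Assume (P3), and define $\mathcal F$ by (3.1). Then $\mathcal A\setminus\mathcal F$ is $\sigma$-porous.*

*Proof.* Fix $n$, and let $f\in\mathcal A$ and $t\in(0,1]$. Take $x_0$ and $g$ as in Lemma 2.1 with $\epsilon=t/3$, and put $\delta=t/(12n)$, so that $2\delta<\epsilon$. If $h\in\mathcal A$ and $d(h,g)\le\delta$, then $d(h,f)\le2\epsilon+\delta\le t$ and

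$$S(h,\delta)\subset S(g,2\delta)\subset B(x_0,2\delta). \tag{4.1}$$

As $4\delta<1/n$, we get $h\in\mathcal G_n$. Hence $\mathcal A\setminus\mathcal G_n$ is porous, with $\alpha=1/(12n)$. □

We can also determine exactly how far (P3) may be weakened.

(P3′) There is $p\in X$ with the following property: for every $R>0$, there is $r>0$ such that each $x\in X\setminus\{p\}$ admits $y\in X$ with $r\le\rho(x,y)\le R$.

**Proposition 4.2.** *For a nonempty complete metric space $X$, the conclusion of Theorem 1.1 holds if and only if $X$ satisfies (P3′).*

*Proof.* Assume (P3′), and let $f\in\mathcal A$. If $p$ solves (P), take any $\epsilon>0$ and put $x_0=p$. Otherwise, fix $q$ with $f(p,q)<0$, and take any positive $\epsilon<-f(p,q)/2$ and any $x_0\in S(f,\epsilon)$. Choose $R$ by (P2) and then $r$ by (P3′), and define $g$ by (2.3).

The proof of Lemma 2.1 shows that $g\in\mathcal A$, that $\|g-f\|\le2\epsilon$, and that $S(g,\delta)\setminus\{p\}\subset B(x_0,\delta)$ for $0<\delta<\epsilon$. In the first case, $p=x_0$. In the second, $g(p,q)\le f(p,q)+\epsilon<-\epsilon$, so $p\notin S(g,\delta)$. Thus (2.1) holds in both cases. Since $\epsilon$ can be arbitrarily small, the argument of Section 3 applies.

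Conversely, suppose that the conclusion of Theorem 1.1 holds. The metric $\rho$ belongs to $\mathcal A$, and $\mathcal F$ is dense by Baire's theorem. For each $R>0$, we can therefore choose $f_R\in\mathcal F$ with $\|f_R-\rho\|\le R$. Then

$$f_R(x,y)\ge0\quad\text{whenever }\rho(x,y)\ge R. \tag{4.2}$$

An isolated point of $X$ solves (P) for $f_R$ for all sufficiently small $R$. By (i), $X$ has at most one isolated point. Let $p$ be that point if it exists, and any point otherwise.

Suppose that the property in (P3′) fails for this $p$ and some $R$. Then there are points $x_k\ne p$ with $B(x_k,R)\subset B(x_k,1/k)$ for $k=1,2,\dots$. By (4.2) and (P2), $\inf_y f_R(x_k,y)\to0$. Hence, by (ii), $x_k$ converges to the solution $z$ of (P) for $f_R$.

If $\rho(y,z)<R$, then $y\in B(x_k,R)\subset B(x_k,1/k)$ for all large $k$, and so $y=z$. Thus $z$ is isolated. It follows that $x_k=z=p$ for all large $k$, a contradiction. □
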